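# The largest localization length of a disordered wire with $N$ channels and a given mean free path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the localization length $\xi$ of a time-reversal invariant wire with $N$ channels can be, if all channels have the same backscattering mean free path $l$ and the same forward mean free path. The two white-noise models compared by Endesfelder give different answers. For $N$ wires coupled by random hopping, in the weak-disorder limit, we prove $\xi\le 800Nl$ for every pattern of couplings. For the transfer matrix model of Mello and Tomsovic, with any fixed finite forward mean free path, the supremum of $\xi/l$ over all patterns lies between $e^{cN}$ and $e^{CN}$ for large $N$. More generally, the infimum of its $k$-th smallest Lyapunov exponent is $e^{-\Theta(N/k)}/l$ when $N/k$ is large. The lower bounds on the exponents follow from an inequality which involves only the reflection matrix of a short segment. The exponential order is attained by an explicit wire in which each channel couples to a bounded number of others.

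## I. INTRODUCTION

Thouless argued that a wire localizes at the length at which its classical conductance becomes of order one [1]. For $N$ channels with mean free path $l$ this gives $\xi\sim Nl$. The Dorokhov–Mello–Pereyra–Kumar (DMPK) equation [2] confirms the estimate for wires without transverse structure. Endesfelder [3] studied two models which do have such structure: $N$ wires coupled by random hopping, which we call the Hamiltonian model, and the transfer matrix model of Mello and Tomsovic (MT) [4]. He expressed the parameters of the limiting distribution of the transfer matrix through a stationary distribution of eigenvectors, which is in general unknown. Here we determine how large $\xi$ can be in these two models.

Write the eigenvalues of $TT^\dagger$, where $T$ is the transfer matrix, as $e^{\pm\Gamma_m}$ with $0\le\Gamma_1\le\dots\le\Gamma_N$. The conductance is $g=\sum_m2/(1+\cosh\Gamma_m)$. We put
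$$\mu_m=\lim_{L\to\infty}\Gamma_m(L)/L,\qquad \xi=1/\mu_1,$$
so that the $\mu_m$ are twice the Lyapunov exponents. Let $w_{mn}=w_{nm}$ and $f_{mn}=f_{nm}$ be the rates per length of backward and forward scattering between channels $m$ and $n$. Throughout we assume, as in [3], that the total rates do not depend on the channel:
$$\sum_nw_{mn}=1/l,\qquad \sum_nf_{mn}=\kappa/l\qquad\text{for all }m.\tag{1}$$
The classical rate equations then have a solution which is uniform over the channels. Hence all these wires have the same classical conductance $N/(1+L/l)$.

For $w_{mn}=(1+\delta_{mn})/[(N+1)l]$ one has the DMPK value $\xi=(N+1)l/2$ [3,4]. For general rates, Dorokhov's formula [3,5] reads
$$\mu_1=\sum_{m,n}(2-\delta_{mn})\,w_{mn}\langle|u_m|^2|u_n|^2\rangle,\tag{2}$$
where $u$ is the stationary unit eigenvector belonging to $\Gamma_1$. It implies $\xi\le\sum_m1/w_{mm}$. This is the Thouless bound if each channel backscatters mainly into itself, the case considered by Chalker and Bernhardt [6]. Without such diagonal terms, Eq. (2) gives no bound until $u$ is known. Bounds of Thouless form have also been derived perturbatively for the Anderson strip [7]. Algebraic criteria [8] prove $\xi<\infty$ in great generality, for example for the Chalker–Coddington model on a cylinder [9], but they do not control the dependence on $N$.

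Our results are the following. The models are defined in Sec. II, Eq. (1) is assumed, and $c,C$ denote positive absolute constants.

**Theorem 1.** *In the weak-disorder limit of the Hamiltonian model, $\xi\le800Nl$ for every choice of the rates.*

**Theorem 2.** *In the MT model, for every choice of the rates and all $1\le k\le N$,*
$$\mu_k\,l\ge(2+\kappa)^{-CN/k}.$$

**Theorem 3.** *For each $\kappa>0$ there is a constant $C_\kappa$ such that, for all $1\le k\le N$, some MT model has*
$$\mu_k\,l\le C_\kappa\,e^{-cN/k}.$$
*In this model each channel couples to at most $C$ others, and every nonzero rate between different channels is at least $c\min(1,\kappa)/l$.*

The DMPK value shows that Theorem 1 is optimal up to the constant. Theorems 2 and 3 show that, at fixed $\kappa>0$, the largest value of $\ln(\xi/l)$ in the MT model is of order $N$. In particular, no analysis of the stationary distribution in Eq. (2) can establish the Thouless relation, or any polynomial bound, for the whole MT class.

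Several known ideas enter the proofs. Averaging over a phase gives the exponent of one channel exactly [10], and also the sum of all exponents for many channels [11]. We combine this average with Schur functions [12] to bound the smallest exponents. The example rests on the edge states of the Chalker–Coddington network [13], doubled by time reversal as in a quantum spin Hall insulator [14]. An ordinary edge channel scatters less than the bulk and would violate Eq. (1). Our construction removes this defect.

Section II defines the models. The basic inequality is derived in Sec. III and applied to the two models in Secs. IV and V. Section VI contains the example. Appendix A estimates a Gaussian determinant, and Appendices B and C prove the finite-length estimate needed for the example.

## II. THE TWO MODELS

From now on $l=1$. A star denotes entrywise complex conjugation. The transfer matrix solves the Stratonovich equation
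$$dT=dW\circ T,\qquad dW=\begin{pmatrix}i\,dH&dZ\\ dZ^*&-i\,dH^*\end{pmatrix},\qquad T=\begin{pmatrix}\alpha&\beta\\ \beta^*&\alpha^*\end{pmatrix},\tag{3}$$
with $T(0)=1$. Here $H$ is Hermitian and $Z$ is complex symmetric. Their entries on and above the diagonal are independent Brownian motions with
$$\langle|dH_{mn}|^2\rangle=f_{mn}\,dx,\qquad\langle|dZ_{mn}|^2\rangle=w_{mn}\,dx.$$
The entries of $Z$ are circular, meaning that their law is invariant under multiplication by a phase.

- In the **MT model** the off-diagonal entries of $H$ are circular too, and $f$ and $w$ may be chosen independently.
- In the **Hamiltonian model** $H$ is real and $f=w$. This is the form obtained in Sec. II of [3] by averaging out the terms which oscillate on the scale of the wavelength.

The transmission and reflection matrices are
$$t=(\alpha^\dagger)^{-1},\quad t'=(\alpha^*)^{-1},\quad r=-(\alpha^*)^{-1}\beta^*,\quad r'=\beta(\alpha^*)^{-1}.\tag{4}$$
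They are contractions, $r$ and $r'$ are symmetric, $t't'^\dagger=1-rr^\dagger$, and $g=\operatorname{tr}tt^\dagger$. Equation (3) gives, in the Stratonovich sense,
$$dr'=dZ-r'\,dZ^*\,r'+i(dH\,r'+r'\,dH^*),\qquad dt=(i\,dH-r'\,dZ^*)\,t.\tag{5}$$

We use three symmetries.

(S1) The matrix $zr$ has the law of $r$ for $|z|=1$, because $Z$ is circular.

(S2) Reversing the driving path shows that $T^{-1}$ has the law of $T$. Hence $t^\dagger$ has the law of $t$, and $r^\dagger$ has the law of $r'$.

(S3) In the MT model the noise is invariant under conjugation by $\operatorname{diag}(D,D^*)$, where $D$ is diagonal and unitary. Inserting independent random phases $D$ between segments of the wire therefore leaves the law of the $\Gamma_m$ unchanged. For the same reason, the diagonal of $H$ can be removed by a gauge transformation.

## III. LYAPUNOV EXPONENTS AND THE REFLECTION MATRIX OF A SEGMENT

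**Lemma 1.** *In both models, for every $L>0$ and $1\le k\le N$,*
$$L(\mu_1+\dots+\mu_k)\ge-k\left\langle\ln\left(1-|\det r(L)|^{2/k}\right)\right\rangle,\tag{6}$$
$$L\mu_1\ge\min_{|u|=1}\left\langle|u^Tr'(L)u|^2\right\rangle.\tag{7}$$

*Proof.* Divide the wire into segments of length $L$. Let $\psi_j^\pm$ be the amplitudes of the right- and left-moving waves at $x=jL$, and consider the solutions with $\psi_0^+=\psi_0^-$. They carry no current, so $\psi_j^+=R_j\psi_j^-$ with $R_j$ unitary. In terms of the scattering matrix of the $j$-th segment,
$$\psi_{j-1}^-=X_j^\dagger\psi_j^-,\qquad X_j=t_j'^\dagger(1-A)^{-1},\qquad A=R_{j-1}^\dagger r_j^\dagger .$$
The map $\psi_0^-\mapsto\psi_n^-$ has the singular values of $T(nL)$ restricted to an $N$-dimensional subspace. The $m$-th smallest of these is at most $e^{\Gamma_m/2}$. Therefore
$$\|\wedge^k(X_n\cdots X_1)\|^2\ge e^{-(\Gamma_1+\dots+\Gamma_k)}.\tag{8}$$

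We follow the image of a coordinate $k$-plane under $X_1,X_2,\dots$. Let $V$ be an orthonormal frame of the image after $j-1$ steps. The next step multiplies the squared volume by $\det(V^\dagger X_j^\dagger X_jV)$. Since $t_j't_j'^\dagger=1-A^\dagger A$,
$$X_j^\dagger X_j=(1-A)^{-1}+(1-A^\dagger)^{-1}-1.$$
By (S1) we may replace $A$ by $zA$ and average over $|z|=1$. A bar denotes this average.

Write $A$ in blocks with respect to the range of $V$ and its complement, and define
$$F(z)=A_{11}+zA_{12}(1-zA_{22})^{-1}A_{21}.$$
Then $V^\dagger(1-zA)^{-1}V=(1-zF)^{-1}$. On the unit circle the volume factor is therefore
$$\det(1-F^\dagger F)\,/\,|\det(1-zF)|^2 ,$$
and $1-F^\dagger F$ is positive definite. Because $\|A\|<1$, the functions $\det(1-zA_{22})$ and $\det(1-zF)=\det(1-zA)/\det(1-zA_{22})$ have no zeros in the closed disc. Both equal one at the origin, so the logarithms of their moduli average to zero. The logarithm of the squared volume thus decreases on average by
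$$-\overline{\ln\det(1-F^\dagger F)}.\tag{9}$$

Now
$$\det F(z)\,\det(1-zA_{22})=\det\begin{pmatrix}A_{11}&-zA_{12}\\ A_{21}&1-zA_{22}\end{pmatrix}$$
is a polynomial of degree at most $N-k$, in which the coefficient of $z^{N-k}$ is $\pm\det A$. Jensen's formula gives $\overline{\ln|\det F|}\ge\ln|\det A|=\ln|\det r_j|$. The function $y\mapsto-\ln(1-e^y)$ is convex and increasing. Applying it to the logarithms of the eigenvalues of $F^\dagger F$, we find that (9) is at least
$$-k\ln(1-|\det r_j|^{2/k}).$$
This bound depends on neither $V$ nor $R_{j-1}$.

For $k=1$, take $V=u$ to be the normalized vector $X_{j-1}\cdots X_1e_m$. Then (9) is also at least $\overline{|F|^2}\ge|F(0)|^2=|u^\dagger Au|^2$. If $\psi_0^-$ is real, then $u^\dagger\psi_{j-1}^-$ is real, and the form of $T$ gives $R_{j-1}\psi_{j-1}^-=(\psi_{j-1}^-)^*$. Hence $u^\dagger\psi_{j-1}^-=u^TR_{j-1}\psi_{j-1}^-$. These vectors $\psi_{j-1}^-$ span $\mathbb C^N$, so $u^\dagger=u^TR_{j-1}$ and
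$$u^\dagger Au=u^Tr_j^\dagger u .$$
By (S2), its conditional mean square is at least the right side of (7).

The increments of the logarithm of the squared volume are bounded in modulus by $2k\ln\|T_j\|$, where $T_j$ is the transfer matrix of the segment. This is square integrable. The strong law for martingale differences therefore turns the conditional bounds into almost sure bounds on the rate of decrease. There are finitely many coordinate planes, so comparison with (8) proves both claims. ∎

## IV. THE THOULESS BOUND FOR THE HAMILTONIAN MODEL

We estimate the right side of (7) by keeping the processes with one backward and at most one forward scattering. Define an operator on symmetric matrices by
$$(\mathcal DY)_{ij}=(2+w_{ij})Y_{ij}\quad(i\ne j),\qquad(\mathcal DY)_{ii}=2Y_{ii}+\sum_jw_{ij}Y_{jj}.$$
For real $H$ and $f=w$, the Itô form of the first equation in (5) is
$$dr'=dZ-r'\,dZ^*\,r'+i(dH\,r'+r'\,dH)-\mathcal Dr'\,dx.$$
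Put $Y(y)=e^{-y\mathcal D}Y$. Since $\mathcal D$ is symmetric for the pairing $\operatorname{tr}(YY')$, the process $\operatorname{tr}[Y(L-x)r'(x)]$ is a martingale which starts at zero. The integrals with respect to $dZ$, $dZ^*$ and $dH$ are mutually orthogonal. With $E^{ij}=e_ie_j^T+e_je_i^T$, the Itô isometry yields
$$\langle|\operatorname{tr}Yr'(L)|^2\rangle\ge\int_0^Ldy\Big[\sum_{i,j}w_{ij}|Y_{ij}(y)|^2+\sum_{i<j}w_{ij}\big\langle|\operatorname{tr}\{Y(y),E^{ij}\}\,r'(L-y)|^2\big\rangle\Big],\tag{10}$$
where the braces denote the anticommutator. Keeping only the off-diagonal part of the first sum, we get for every symmetric $Y'$
$$\langle|\operatorname{tr}Y'r'(x)|^2\rangle\ge xe^{-6x}\sum_{m\ne n}w_{mn}|Y'_{mn}|^2.\tag{11}$$

The matrix $\{Y,E^{ij}\}$ has the entry $Y_{ii}+Y_{jj}$ at $(i,j)$. For $m\neq i,j$ it has the entries $Y_{im}$ at $(j,m)$ and $Y_{jm}$ at $(i,m)$. We take $L=1/6$, insert (11) into (10), and restrict to $y\le1/12$. This gives
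$$\langle|\operatorname{tr}Yr'(1/6)|^2\rangle\ge\frac1{12e}\int_0^{1/12}\Phi(Y(y))\,dy,\tag{12}$$
where $\Phi=\Phi_1+\Phi_2+\Phi_3$ and
$$\Phi_1=\sum_{i,j}w_{ij}|Y_{ij}|^2,\quad\Phi_2=\sum_{i,j,m\ \rm distinct}w_{ij}w_{jm}|Y_{im}|^2,\quad\Phi_3=\sum_{i\ne j}w_{ij}^2|Y_{ii}+Y_{jj}|^2 .$$

Let $Y=uu^T$ with $|u|=1$, and put $p_i=|u_i|^2$. We split the sum $|wp|^2=\sum_{i,j,m}w_{ij}w_{jm}p_ip_m$ into three parts.

- The terms with distinct indices give $\Phi_2$.
- The terms with $i=j$ or $j=m$ give at most $2\Phi_1$.
- The terms with $i=m\ne j$ give at most $\Phi_3/2+\Phi_1$, since $p_i^2+p_j^2\le|u_i^2+u_j^2|^2+2p_ip_j$.

By Eq. (1) the entries of $wp$ sum to one. Thus
$$3\Phi(Y)\ge|wp|^2\ge1/N.\tag{13}$$

It remains to compare $Y(y)$ with $Y$. The off-diagonal entries of $e^{2y}Y(y)-Y$ have modulus at most $y|Y_{ij}|$. Its diagonal is the vector $(e^{-yw}-1)v$ with $v_i=u_i^2$. As $\|w\|\le1$, this vector has norm at most $(e^y-1)|wv|\le(e^y-1)|wp|$. The diagonal contributes to $\Phi$ at most five times its squared norm. Using (13),
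$$\Phi(e^{2y}Y(y)-Y)\le16(e^y-1)^2\,\Phi(Y).$$
Since $\sqrt\Phi$ is a seminorm, we obtain $\Phi(Y(y))\ge\Phi(Y)/4$ for $y\le1/12$. Equations (7), (12) and (13) now give $\mu_1\ge1/(288eN)>1/(800N)$. This proves Theorem 1. ∎

## V. THE EXPONENTIAL BOUND FOR THE TRANSFER MATRIX MODEL

For a very short segment, $\det r$ is close to a Gaussian determinant. We transfer this information to a segment of fixed length by analytic continuation in the strength of the noise.

Let $L_1=1/(1+\kappa)$, and let $T_\zeta$ be the solution at $x=L_1$ of $dT=\zeta\,dW\circ T$, with $\zeta\in\mathbb C$. By Eq. (1), $\langle dW^2\rangle=(1-\kappa)dx$ and $\langle dW^\dagger dW\rangle=(1+\kappa)dx$. Hence
$$T_\zeta=e^{\zeta^2(1-\kappa)L_1/2}\sum_{q\ge0}\zeta^qI_q ,$$
where the iterated Itô integrals $I_q$ of $W$ are orthogonal and $\langle|I_qe_m|^2\rangle=1/q!$. So $T_\zeta$ is almost surely entire, and $\langle|T_\zeta e_m|^2\rangle\le e^{2|\zeta|^2}$. For its upper blocks, the inequalities of Hadamard and Jensen give
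$$\langle\ln|\det\alpha_\zeta|^2\rangle\le2|\zeta|^2N,\qquad\langle\ln|\det\beta_\zeta|^2\rangle\le2|\zeta|^2N.\tag{14}$$

The function $\varphi(\zeta)=\zeta^{-N}\det\beta_\zeta$ is entire, and $\varphi(0)=\det Z(L_1)$. Appendix A shows that
$$\langle\ln|\det Z(L_1)|^2\rangle\ge N\ln L_1-CN.\tag{15}$$
Let $\omega$ be the harmonic measure, seen from the origin, of the disc $|\zeta|<2$ with the slit $[1/2,1]$ removed. The slit has positive measure. Subharmonicity of $\ln|\varphi|$, together with (14) on the circle, gives
$$\langle\ln|\varphi(0)|^2\rangle\le8N+\int_{[1/2,1]}\langle\ln|\varphi(\zeta)|^2\rangle\,d\omega(\zeta).$$
There is therefore a $\zeta\in[1/2,1]$ with $\langle\ln|\det\beta_\zeta|^2\rangle\ge-CN\ln(2+\kappa)$.

For real $\zeta$, the matrix $T_\zeta$ has the law of $T(L)$ with $L=\zeta^2L_1\le1$. Since $|\det r|=|\det\beta|/|\det\alpha|$, Eq. (14) yields
$$\langle\ln|\det r(L)|^2\rangle\ge-CN\ln(2+\kappa).$$
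By (6) and Jensen's inequality,
$$\mu_k\ge\langle|\det r(L)|^{2/k}\rangle\ge(2+\kappa)^{-CN/k}.$$
This proves Theorem 2. ∎

## VI. A WIRE WITH AN EXPONENTIALLY LARGE LOCALIZATION LENGTH

### A. The construction

Let $M\ge2$ and $K$ be integers. Put $J=16K$, $\varepsilon=1/M$ and $\varepsilon'=\varepsilon\min(1,\kappa)$. The wire has one channel $0$, to which $M$ identical legs are attached. Each leg consists of channels $b_1,a_1,\dots,b_J,a_J$, so that $N=32MK+1$. With $a_0=0$, the rates on each leg are
$$w(b_i,a_i)=1-\varepsilon,\qquad w(a_{i-1},b_i)=w(a_J,a_J)=\varepsilon,$$
$$f(a_{i-1},a_i)=f(b_i,b_{i+1})=f(a_J,b_J)=\varepsilon'.\tag{16}$$
The diagonal rates $f_{mm}\ge0$ are chosen to make the total forward rate $\kappa$, and all other rates vanish. Equation (1) holds. In particular, the $M$ weak bonds of channel $0$ add up to the full backscattering rate. By (S3) we discard the diagonal of $H$ from now on.

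The forward bonds form a spanning tree, so the forward noise generates $\mathfrak{su}(N)$. This algebra acts irreducibly on complex symmetric matrices. The whole noise therefore generates the full symplectic Lie algebra, and the exponents are positive and distinct [8], as assumed in [3].

The mechanism is as follows. The strong bonds bind $b_i$ and $a_i$ into localized pairs and leave channel $0$ unpaired. Apart from the terms $w(a_J,a_J)$ and $f(a_J,b_J)$, a right-moving wave in channel $0$ can become only a right-moving $a$-wave or a left-moving $b$-wave. To return through channel $0$, it must first tunnel to the end of a leg. Appendices B and C make this precise.

**Lemma 2.** *There are absolute constants $M$, $L_0\geq1$ and $K_0$ such that, for $K\ge K_0$ and $L=\lfloor e^{K/100}\rfloor L_0$, the wire (16) satisfies*
$$\operatorname{Prob}\{g(L)<e^{-K}\}\le e^{-K/30}.$$

### B. From finite length to the Lyapunov exponent

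Lemma 2 concerns a single length. To reach $L\to\infty$ we show that $\Lambda(x)=\langle\ln g(x)\rangle$ is almost superadditive.

The Itô form of the second equation in (5) is
$$dt=(i\,dH-r'\,dZ^*)\,t-\tfrac12(\langle dH^2\rangle+dx)\,t.\tag{17}$$
The terms containing $H$ conserve $g$. Moreover $\langle\|r'dZ^*t\|_{\rm HS}^2\rangle\le g\,dx$. Hence $\ln g$ has drift in $[-2,0]$ and quadratic variation at most $2\,dx$. It follows that $\Lambda$ is nonincreasing, that $\Lambda(x)/x\to-\mu_1$, and that $\langle\ln^2g(L)\rangle^{1/2}\le\ln N+4L$. For large $K$, Lemma 2 and the Cauchy–Schwarz inequality give
$$-\Lambda(y)\le K+e^{-K/60}(\ln N+4L)\le2K\qquad(0\le y\le L).\tag{18}$$

Let $g_m=(tt^\dagger)_{mm}$, $p_m=g_m/g$ and $h(x)=-\langle\ln p_0(x)\rangle$. Join independent samples of lengths $x$ and $y$ through a matrix $D=\operatorname{diag}(z_m)$ of independent uniform phases. The total transmission matrix is
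$$t_2D\,(1-r_1'Dr_2D)^{-1}t_1 .$$
It is analytic in the closed polydisc, so $\ln g$ is subharmonic in each $z_m$. The phase average of $\ln g$ can therefore only decrease if we set $z_m=0$ for all $m\ne0$. What remains is
$$\frac{z_0\,(t_2e_0)(e_0^Tt_1)}{1-z_0^2\,(r'_1)_{00}\,(r_2)_{00}} .$$
The logarithm of the modulus of the denominator averages to zero. Using (S2) for the column $t_2e_0$, we obtain
$$\Lambda(x+y)\ge\Lambda(x)+\Lambda(y)-h(x)-h(y).\tag{19}$$

Next we bound $h$ on average. For $\delta>0$ consider
$$\ln(p_m+\delta)=\ln(g_m+\delta g)-\ln g .$$
The first term on the right is plurisubharmonic in $t$. The backscattering noise in (17) involves only the circular increments $dZ^*$, so its second-order contribution to this term is nonnegative. The damping $-\frac12t\,dx$ contributes $-1$, and $-\ln g$ has nonnegative drift.

Forward scattering gives $p_m$ the drift $\sum_{n\neq m}f_{mn}(p_n-p_m)$ and quadratic variation at most $2\sum_{n\neq m}f_{mn}p_mp_n\,dx$. Since $\sum_{n\ne m}f_{mn}\le1$, the total drift of $\ln(p_m+\delta)$ is at least
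$$-2+\sum_{n\ne m}f_{mn}\frac{\delta\,p_n}{(p_m+\delta)^2}.$$
As $p_m(0)=1/N$, the quantity $\ln(p_m+\delta)$ can increase by at most $\ln N$. Let $X\ge\ln N$, and choose $x$ uniformly in $[0,X]$. For each forward bond $(m,n)$ and each $B\ge1$ we conclude that
$$\operatorname{Prob}\{p_m(x)\le\delta,\ p_n(x)\ge B\delta\}\le12/(\varepsilon'B).\tag{20}$$

Put $\delta_m=B^{d_m-N}/N$, where $d_m$ is the distance from $0$ to $m$ in the forward tree. Some channel has $p_m\ge1/N\ge\delta_m$. If $p_0<\delta_0$, there is thus a bond $(m,n)$ with $p_m<\delta_m$ and $p_n\ge\delta_n=B\delta_m$. Summing (20) over the bonds gives
$$\operatorname{Prob}\{p_0(x)<B^{-N}/N\}\le12N/(\varepsilon'B).$$
Integration of this tail yields
$$\frac1X\int_0^Xh(x)\,dx\le\Delta:=\ln N+N\left[1+\ln(12N/\varepsilon')\right].\tag{21}$$

Average (19) over $x\in[0,X]$ and let $X\to\infty$. The result is $\mu_1y\le\Delta+h(y)-\Lambda(y)$. Now average over $y\in[0,L]$ and use (18) and (21):
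$$\mu_1\le4(\Delta+K)/L\le C_\kappa e^{-K/200}.$$
Since $M$ is an absolute constant, this is Theorem 3 for $k=1$ and $N=32MK+1$ with $K$ large.

For general $N$ and $k$, take $k$ uncoupled copies of the largest such wire with at most $N/k$ channels. Fill up with uncoupled single channels having $w_{mm}=1$ and $f_{mm}=\kappa$. If $N/k$ is below an absolute threshold, use single channels only and enlarge $C_\kappa$. This proves Theorem 3. ∎

## VII. CONCLUSION

Under the condition (1), the weak-disorder Hamiltonian model obeys the Thouless bound for every transverse structure. The proof uses the fact that each backscattering bond is also a forward scattering bond. In the MT model the two kinds of bonds can be placed independently. The localization length can then be exponential in $N$, and at fixed $\kappa$ it cannot be larger than exponential, although the classical conductance is always the same.

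The example depends on the vanishing of certain rates. By Eq. (2), diagonal backscattering $w_{mm}\ge\delta/l$ in every channel would restore $\xi\le Nl/\delta$. We have not determined the best constant in the exponent, nor whether Theorem 2 holds uniformly in $\kappa$. Theorem 1 does not cover disorder so strong that the oscillating terms of the Hamiltonian model must be kept.

## APPENDIX A: THE DETERMINANT OF A SYMMETRIC GAUSSIAN MATRIX

Expand $\det Z(L_1)$ over permutations. Different monomials in independent circular Gaussian variables are orthogonal. Permutations which give the same monomial differ by reversal of cycles, so they have the same sign. The mean square of a monomial is at least the product of the variances of its factors. Therefore
$$\langle|\det Z(L_1)|^2\rangle\ge L_1^N\operatorname{per}w\ge(L_1/e)^N .$$
The last step is the theorem of Egorychev and Falikman [15]: a doubly stochastic $N\times N$ matrix has permanent at least $N!/N^N$.

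To pass to the logarithm we expose the rows one at a time, as in Barvinok's analysis of Gaussian determinants [16]. Let $q_j$ be the conditional mean of $|\det Z(L_1)|^2$ given the first $j$ rows. Given the earlier rows, $q_j$ is a nonnegative polynomial of degree at most four in the new real Gaussian variables, and its mean is $q_{j-1}$.

The Carbery–Wright inequality [17] states that a nonzero polynomial $q$ of degree at most $d$, in any number of Gaussian variables, satisfies
$$\operatorname{Prob}\{|q|\le\delta\langle|q|\rangle\}\le Cd\,\delta^{1/d}.$$
Hence $\langle\ln q_j\rangle\ge\langle\ln q_{j-1}\rangle-C$. Summing over $j$ proves (15).

## APPENDIX B: THE SCATTERING MATRIX OF A CELL

We divide the wire (16) into $n=\lfloor e^{K/100}\rfloor$ cells of length $L_0$. The constants are chosen in this order: $\lambda$ large, $\theta=e^{-3\lambda}$, $\eta$ small, $L_0$ large, $M$ large. All of them are absolute. Finally $K$ is taken large.

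**Nodes.** Denote the right- and left-moving modes of channel $m$ by $(m,\pm)$. We group the modes into nodes, each with a height.

- The node of height $0$ is $\{(0,+)\}$.
- On each leg, the node of height $i$, for $1\le i\le J$, is $\{(a_i,+),(b_i,-)\}$.
- Reversing the directions in a node of height $i$ gives a node of height $2J+1-i$.

The strong noise, of rate $1-\varepsilon$, acts inside the nodes. The remaining, weak, noise joins neighbors in a graph which consists of $M$ paths from height $0$ to height $2J+1$. Each of its blocks has variance at most $3\varepsilon$ per length. At heights up to $J$, different nodes and edges carry independent noise.

**Expansion in walks.** Write (3) in Itô form. Let $T_0$ be the propagator which contains the strong noise and the drift. It is block diagonal. Iterating Duhamel's formula in the weak noise gives, for the transfer matrix of a cell,
$$T=\sum_\pi T_\pi,\qquad\langle\|T_\pi\|^2\rangle\le C_0^{q+1}\varepsilon^q/q!\,.\tag{B1}$$
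The sum runs over walks $\pi$ on the graph, $q$ is the number of steps, and $C_0$ depends only on $L_0$. The term $T_\pi$ maps the first node of $\pi$ to the last, and it depends only on the noise along $\pi$. The bound follows from the Itô isometry for the weak noise and the independence of $T_0$ on disjoint intervals.

Call a node *central* if its height lies in $[2K,14K]$. On a central node, $T_0$ is $e^{(\varepsilon-2\varepsilon')L_0/2}$ times the transfer matrix of a one-channel wire of length $(1-\varepsilon)L_0$. Let $\alpha_0$ be one of its two diagonal entries, which have equal modulus. A one-channel wire has a positive exponent. We can therefore fix $L_0$ so that $\operatorname{Prob}\{|\alpha_0|<1/\theta\}\le\eta$ for all small $\varepsilon$.

We use the following terms for a given cell.

- A walk is *large* if it meets a central node, has $1\le q<K$ steps, and $\|T_\pi\|>\theta^q$.
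- A node is *good* if it is central, has $|\alpha_0|\ge1/\theta$, and lies on no large walk. Otherwise it is *bad*.
- The cell is *tame* if $\sum_{\pi:\,q\ge K}e^{\lambda q}\|T_\pi\|\le\theta$.

There are at most $2NM^q$ walks with $q$ steps. Because of the factorial in (B1), a cell fails to be tame with probability at most $e^{-K}$ for large $K$.

Give an edge length one if it has a good endpoint, and length zero otherwise. Let $d$ be the resulting distance.

**Lemma 3.** *In a tame cell, an entry of $t,t',r$ or $r'$ which joins a mode of node $v$ to a mode of node $v'$ has modulus at most $2e^{-\lambda d(v,v')}$. The diagonal transmission amplitudes of the two modes of a good node have modulus at most $2\theta$.*

*Proof.* We use exponential weights, following Combes and Thomas [18]. Let $\phi=\pm\lambda d(v,\cdot)$. Large walks, and walks which meet no central node, contain only bad nodes. So $\phi$ is constant along them. The other walks with $q<K$ stay at heights between $K$ and $15K$. At most $2^q$ of them start, and at most $2^q$ end, at a given node. Hence
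$$\|e^\phi Te^{-\phi}-T\|\le\sum_{q\ge1}(2\theta e^\lambda)^q+\theta\le\tfrac14 .$$
The four matrices in (4) are contractions. If the blocks of $T$ change by at most $1/4$ in norm, a Neumann series bounds each of the four expressions by $(5/4)(4/3)<2$. For $t$ one uses the weight $-\phi$ and takes the adjoint. This proves the first claim.

Let $e$ be the right-moving mode of a good node. The same sum over walks gives $|\alpha e-\alpha_0e|\le1/4$. Applying the contraction $\alpha^{-1}$ yields $|\alpha^{-1}e|\le5\theta/4$. The left-moving mode is treated in the same way. ∎

**Bad nodes are sparse.** Let $I$ be an interval of nodes on one path, with heights between $K$ and $15K$. For $|I|\ge2$, let $E_I$ be the event that some large walk has range $I$. For $|I|=1$, let it be the event $|\alpha_0|<1/\theta$. By (B1), for $|I|\ge2$ and large $M$,
$$\operatorname{Prob}E_I\le\sum_{q\ge|I|-1}|I|\,2^qC_0\,(C_0\varepsilon/\theta^2)^q\le\eta^{|I|}.$$
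The last bound holds for $|I|=1$ as well. Events belonging to disjoint intervals are independent.

Suppose that $m$ given central nodes of one path are all bad. They are then covered by intervals for which $E_I$ occurs. A minimal cover splits into two families of disjoint intervals, and one family has total length at least $m/2$. Each of its intervals contains one of the given nodes. The probability is therefore at most
$$\eta^{m/4}\Big(1+\sum_{j\ge1}j\eta^{j/2}\Big)^m\le(2\eta^{1/4})^m.\tag{B2}$$

Label the interfaces of the cells by $\nu=0,\dots,n$. A *site* is a pair $(v,\nu)$. It is good if $v$ is good in every cell adjacent to $\nu$, and bad otherwise. The central sites of each path form a rectangle in $\mathbb Z^2$. Call the sample *regular* if all cells are tame and, in every connected set of at least $K$ central sites, at least half of the sites are good.

At most $16^m$ connected sets of size $m$ contain a given site. In each there are at most $4^m$ ways to select $\lceil m/2\rceil$ sites and an adjacent cell for each of them. A selection contains at least $m/4$ different pairs of a node and a cell, and the cells are independent. For small $\eta$, Eq. (B2) thus gives
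$$\operatorname{Prob}\{\text{the sample is not regular}\}\le CNn\,e^{-K}.\tag{B3}$$

## APPENDIX C: PROOF OF LEMMA 2

**The network.** Using (S3), insert independent uniform phases in every channel at every interface. At both ends of the sample place mirrors which exchange $a_i$ and $b_i$, and leave channel $0$ open. The mirrors act inside the nodes. Send a wave of unit amplitude into channel $0$ from the left.

The vector $\psi$ of all amplitudes leaving the interfaces satisfies
$$\psi=D(e+U\psi).$$
Here $D$ contains the phases, $U$ contains the scattering matrices of the cells and the mirrors, and $e$ is the mode $(0,+)$ at $\nu=0$. The vector $e$ is orthogonal to the range of $U$. The operator $U$ vanishes on the two outgoing modes of channel $0$ and is isometric on their complement.

Let $\tau$ be the amplitude which leaves on the right. The current through the sample is $|\tau|^2$. It also equals $|t\psi_0^++r'\psi_n^-|^2-|\psi_n^-|^2$, so that
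$$|\tau|^2\le2\|t\|\,|\psi|^2.\tag{C1}$$
Let $P$ project on the heights up to $8K$. Then $|P\psi|^2=1+|PU\psi|^2$ and $|UP\psi|^2=|P\psi|^2-|\tau|^2$. Hence
$$1-|\tau|^2\le2|\psi|\,\big|[U,P]\psi\big|.\tag{C2}$$
We shall show that $\psi$ is small near height $8K$. The method is the fractional moment expansion in self-avoiding walks [19], applied to clusters of sites.

**An a priori bound.** Let $\Sigma$ be a contraction and $\chi$ a unit vector. The function $\chi^\dagger(1-z\Sigma)^{-1}\chi$ has positive real part for $|z|<1$ and equals one at $z=0$. Its square root therefore has mean modulus at most $\sqrt2$ on the unit circle. By polarization,
$$\big\langle|[(1-D\Sigma)^{-1}]_{ij}|^{1/2}\big\rangle_D\le C\tag{C3}$$
whenever the law of the unitary matrix $D$ is invariant under an overall phase. In particular the inverses exist almost surely, and $\langle|\psi|^{1/2}\rangle\le CNn$.

**Bounds on single steps.** Fix a regular sample and a site $s_0$ with height in $[7K,9K]$. Let $\Omega$ consist of all sites of the same path whose height differs from that of $s_0$ by at most $K$. The modes in $\Omega$ carry independent phases. Divide $\Omega$ into *blocks*, which are the single good sites and the connected components of bad sites.

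The $2\times2$ matrix $U_{ss'}$ vanishes unless the interfaces of $s$ and $s'$ are equal or adjacent. For such distinct $s,s'\in\Omega$, let $\gamma$ be the number of good sites in the smallest rectangle which contains both. Then
$$\|U_{ss'}\|\le4e^{-\lambda\gamma/4}.\tag{C4}$$
If the two nodes coincide, this is the second part of Lemma 3. If they differ, the direct route between them has length at least $\gamma/4$ and at most $2K$. Every other simple route passes the heights $[2K,6K)$ and $(10K,14K]$ of the same path, and by regularity it has length at least $2K$. So the first part of Lemma 3 applies. Note that $\gamma\ge1$ if $s$ and $s'$ lie in different blocks.

For $s\in\Omega$ and $s'\notin\Omega$, Eq. (C4) holds with $\gamma$ equal to the number of good sites on one of the two segments from $s$ to the extreme heights of $\Omega$. At most $CN$ such $s'$ have $U_{ss'}\ne0$.

**The expansion.** For $\Omega'\subset\Omega$ put
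$$G^{\Omega'}=(1-DU_{\Omega'\Omega'})^{-1},\qquad Q^{\Omega'}=G^{\Omega'}DU_{\Omega'\Omega^c}.$$
Then $\psi|_\Omega=Q^\Omega\,\psi|_{\Omega^c}$. For a block $\mathcal B\subset\Omega'$ and $\Omega''=\Omega'\setminus\mathcal B$, block inversion gives
$$Q^{\Omega'}_{\mathcal B,\Omega^c}=G^{\Omega'}_{\mathcal{BB}}\,D\,\big(U_{\mathcal B\Omega^c}+U_{\mathcal B\Omega''}Q^{\Omega''}\big),\tag{C5}$$
$$G^{\Omega'}_{\mathcal{BB}}=(1-D\Sigma)^{-1},\qquad\Sigma=U_{\mathcal{BB}}+U_{\mathcal B\Omega''}G^{\Omega''}DU_{\Omega''\mathcal B}.$$
The matrix $\Sigma$ depends only on the phases in $\Omega''$. It is a contraction: for $\chi$ supported on $\mathcal B$ and $\chi'=G^{\Omega''}DU_{\Omega''\mathcal B}\chi$, one has
$$|\Sigma\chi|^2+|\chi'|^2\le|U(\chi+\chi')|^2\le|\chi|^2+|\chi'|^2 .$$

Iterating (C5) expresses $Q^\Omega_{s_0s}$ as a sum over *routes*. A route visits distinct blocks $\mathcal B_0,\dots,\mathcal B_p$, enters $\mathcal B_i$ at a site $s_i$, leaves it at a site $s_i'$, and finally steps out of $\Omega$. Let $\gamma_1,\dots,\gamma_p\ge1$ and $\gamma_{p+1}\ge0$ be the counts of good sites for its steps. We include the choice of the last segment in the route.

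Take square roots term by term. Average over the phases in $\mathcal B_0$, then over those in $\mathcal B_1$, and so on. At each stage only one remaining factor depends on the phases being averaged. Equations (C3) and (C4) give
$$\sum_{s\notin\Omega}\big\langle\|Q^\Omega_{s_0s}\|^{1/2}\big\rangle_D\le CN\sum_{\rm routes}\ \prod_{i=1}^{p+1}Ce^{-\lambda\gamma_i/8}.\tag{C6}$$

The blocks, rectangles and final segment of a route form a connected set of at least $K$ sites. At most $\gamma_{\rm tot}=\sum_i\gamma_i$ of them are good. Regularity gives $\gamma_{\rm tot}\ge K/2$ and $\sum_i|\mathcal B_i|\le2\gamma_{\rm tot}$. Since $m^2\le e^m$,
$$1\le e^{-K/2}\,e^{3\gamma_{\rm tot}}\prod_i|\mathcal B_i|^{-2}.$$
We insert this factor into (C6).

For given $s_{i-1}'$ and $\gamma_i$, the site $s_i$ lies in one of at most twelve blocks. Indeed, there are three choices of interface and two directions. For each choice the admissible sites form an interval, in which all sites but the first are bad. The sum over $s_i,s_i'\in\mathcal B_i$ is compensated by $|\mathcal B_i|^{-2}$. The right side of (C6) is therefore at most
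$$CNe^{-K/2}\sum_{p\ge0}\Big(C\sum_{\gamma\ge1}e^{-(\lambda/8-3)\gamma}\Big)^p\le C'Ne^{-K/2},\tag{C7}$$
once $\lambda$ exceeds an absolute constant. The constants in (C7) do not depend on $\eta$, $L_0$ or $M$, so this is the choice of $\lambda$ announced in Appendix B.

**End of the proof.** Let $\Xi$ be the sum of $\|Q^\Omega_{s_0s}\|$ over all $s_0$ with height in $[7K,9K]$ and all $s$ outside the corresponding $\Omega$. The part of $\psi$ at these heights has norm at most $\Xi|\psi|$. In a regular sample, (C7) gives
$$\langle\Xi^{1/2}\rangle_D\le CN^2n\,e^{-K/2}.$$
An entry of $[U,P]$ which acts on any other height joins nodes that are separated by $K$ consecutive central heights. By regularity their distance is at least $K/4$. Lemma 3 therefore gives
$$\big|[U,P]\psi\big|\le\big(2\Xi+CNe^{-\lambda K/4}\big)|\psi|.$$

Recall that $n\le e^{K/100}$ and $N=32MK+1$. By (B3) and Markov's inequality, for large $K$ the following hold together with probability at least $1-e^{-K/30}$: the sample is regular, $|\psi|\le e^{K/10}$, and $\Xi\le e^{-K/2}$. On this event (C2) gives $|\tau|^2\ge1/2$. Then (C1) gives
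$$g\ge\|t\|^2\ge e^{-2K/5}/16\ge e^{-K}.\qquad∎$$
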